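\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{Sequential Multi-hypothesis Testing with High-Dimensional Gaussian or Poisson Arms:\\
The Optimal Cost for Label-Invariant Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker samples a fixed number of arms, one at a time, and must choose among composite hypotheses with error probability at most $\alpha$. Both delay and switching are charged. For vector observations of fixed dimension $d$, the optimal cost is known to grow as $\log(1/\alpha)/D^*$, where $D^*$ is a max-min relative entropy. We find the optimal cost, with its leading constant, when $d$ may grow as $\alpha\to0$, so that the parameters may never be learnt. The observations have independent Gaussian or Poisson coordinates whose normalised means lie in a fixed compact interval. The hypotheses are invariant under relabelling of the coordinates, and the true parameter is at least a fixed distance from the false hypotheses. The answer is Chernoff's design problem with relative entropy replaced by an entropic optimal transport cost. However $d$ grows, no admissible policy beats this value asymptotically on average over relabellings. A single policy attains it at all separated parameters, switching costs included, if $\log\log d=o(\log(1/\alpha))$. An example shows that this range cannot be enlarged in general. The value is the classical one when $d\ll\log(1/\alpha)$. For Gaussian arms with $d\gg\log(1/\alpha)$, it solves an explicit moment problem and can have order $d^{1-1/p}\log^{1/p}(1/\alpha)$ for any integer $p\ge1$. The two bounds extend to categorical arms on $d$ symbols whose probabilities are all of order $1/d$.
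\end{abstract}

\section{Introduction}

Each of $K$ arms produces observations in $\mathbb R^d$ whose distribution has unknown parameters. A policy pulls one arm at each stage, and eventually stops and names the hypothesis that contains the parameters. Its error probability must not exceed $\alpha$. Throughout, $L:=\log(1/\alpha)$.

Prabhu, Bhashyam, Gopalan and Sundaresan \cite{PBGS} studied this problem for vector exponential families with switching costs. Under a continuous selection assumption, they showed that the optimal cost is asymptotic to $L/D^*$. The dimension does not appear in this formula, because with $d$ fixed the parameters can be estimated in a negligible fraction of the time needed to decide.

The situation changes when an observation consists of many weakly informative coordinates. In visual search, one of the motivations in \cite{PBGS}, an observation is the response of a population of neurons \cite{VAS}. If one observation carries a bounded amount of information spread over $d$ coordinates, estimating all the parameters takes many more than $d$ observations. An analysis based on estimation then covers only error probabilities far below $e^{-d}$. We ask what replaces $L/D^*$ when the decision must be made sooner.

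\subsection{Remarks on the model assumptions}

1. \emph{Observations}. The coordinates are independent, and are Gaussian with known variance or Poisson. These families are narrower than those of \cite{PBGS}, but the dimension is free to grow.

2. \emph{Label invariance}. Applying the same permutation to the coordinates of every arm does not change the true hypothesis. The hypothesis sets need not be convex, open or smooth, and their number may grow. For $d=1$ the invariance is vacuous.

3. \emph{Averaging}. The lower bound is on the cost averaged over relabellings of the true parameter. It therefore also holds for the worst relabelling, and holds pointwise for policies that treat the coordinates symmetrically. The averaging removes the advantage of a policy that happens to guess which coordinates matter.

4. \emph{Separation}. Optimality is proved at parameters that stay a fixed distance from the false hypotheses. The error guarantee holds at all parameters.

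\subsection{Results and Methodology}

We define a number $n^*(\theta)$ by Chernoff's design problem, with relative entropy replaced by the entropic transport cost \eqref{eq:J}.

\emph{Converse}: The likelihood averaged over relabellings is a permanent. We bound it below using the van der Waerden inequality. The error in this bound must be $o(L)$ even when $L$ is far smaller than $d$, so an estimate to within a factor $e^{o(d)}$ would not suffice. A change of measure then shows that stopping before $(1-\epsilon)n^*$ has vanishing probability.

\emph{Achievability}: The policy estimates the \emph{histogram} of the parameters, without trying to learn which coordinate has which parameter. A short pilot does this accurately enough to choose the sampling proportions. The policy then applies a modified generalised likelihood ratio (GLR) test built from the dual solution of the transport problem. Arms are sampled in long blocks, so switching has negligible cost. We make no claim about computational efficiency.

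\subsection{Closely related prior works}

The first-order theory for a fixed model goes back to Chernoff \cite{Chernoff}. It was developed for bandits in \cite{GK,DK,PBGS}, and extended by Degenne and Serr\'e \cite{DS} to general dominated models. In these works the model is fixed as $\alpha\to0$. For growing dimension, Thuot et al.\ \cite{Thuot} found the worst-case budget of bandit clustering up to constant factors in a broad range of cases, including a term of order $\sqrt{dL}$. Their bounds are nonasymptotic and allow many arms. Sharp constants for uniformity testing on large alphabets, with one source and a fixed sample size, are in \cite{HM,GP}.

The functional \eqref{eq:J} is a Schr\"odinger problem \cite{Leonard}. Chen and Wang \cite{CW} showed that it is the error exponent for testing two known hypotheses with anonymous sensors. They consider a fixed sample size, a finite alphabet and finitely many sensor types, with $L$ proportional to $d$. Their work is the closest precursor of our formula.

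Several of our tools are borrowed. Matrix scaling and the van der Waerden inequality were combined in \cite{LSW}, and scaled permanents were used for symmetric likelihoods in \cite{ACSS}. Replacing unknown parameters by their histogram is Robbins's idea \cite{Robbins}; see \cite{HNW,LH} for comparisons of permutation mixtures with product mixtures. Pilot samples go back to \cite{KS}, split likelihood ratios appear in \cite{WRB}, and moment comparisons of mixtures appear in \cite{WY}. Our counterexample adapts an argument of Farrell \cite{Farrell}.

\subsection{Our contributions}

Under the assumptions above, we obtain the following.
\begin{itemize}
\item We give one formula for the instance-wise optimal cost, with its leading constant. It covers $d\ll L$, $d\asymp L$ and $d\gg L$, provided $\log\log d=o(L)$ (Theorem~\ref{thm:main}). No continuous selection is needed.
\item We show that the restriction on $d$ cannot be removed in general.
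\item We evaluate the formula for $d\ll L$, for Gaussian arms with $d\gg L$, and for Gaussian odd arm identification (Section~\ref{sec:eval}).
\end{itemize}

\subsection{Organisation of the paper}

Section~\ref{sec:prelim} collects facts about mixtures, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:converse} gives the lower bound. Section~\ref{sec:policy} gives the policy and the main theorem. Section~\ref{sec:eval} evaluates the optimal cost. The longer proofs are in the appendices.

\section{Preliminaries: Gaussian and Poisson mixtures}\label{sec:prelim}

Fix $K$, one of the two families, and a compact interval $\Psi$. In the Poisson case $\Psi\subset(0,\infty)$. We write $|\cdot|$ for the $\ell^1$ norm on $\mathbb R^K$, $W$ for the associated $1$-Wasserstein distance, and $D(\cdot\|\cdot)$ for relative entropy.

For $u\in\Psi^K$ and an \emph{allocation} $t\in(0,\infty)^K$, let $P_u^t$ be the law on $\mathbb R^K$ with independent components $\mathcal N(t_iu_i,t_i)$, or $\mathrm{Poisson}(t_iu_i)$. We usually drop the superscript. Let $u_\circ=0$ in the Gaussian case and $u_\circ=\one$ in the Poisson case, and put $P_\circ=P_{u_\circ}$. The density of $P_u$ with respect to $P_\circ$ is
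\[
\ell_u(x)=\exp\sum_{i=1}^K\big(\eta(u_i)x_i-t_iA(u_i)\big),
\]
where $(\eta(v),A(v))$ is $(v,v^2/2)$ or $(\log v,v-1)$, respectively. We use this formula for all $x\in\mathbb R^K$. The logarithm of a positive combination of the $\ell_u$, $u\in\Psi^K$, has gradient in $\eta(\Psi)^K$. \emph{It is therefore Lipschitz, with a constant depending only on $\Psi$.}

For multi-indices $k\in\mathbb N^K$, define polynomials $H_k$ by $\ell_{u_\circ+z}=\sum_k t^kz^kH_k/k!$. Direct integration gives
\[
\int\ell_{u_\circ+z}\ell_{u_\circ+z'}\dd P_u
=\exp\sum_i t_i\big((u-u_\circ)_i(z_i+z_i')+v_iz_iz_i'\big),
\]
with $v_i=1$ in the Gaussian case and $v_i=u_i$ in the Poisson case. Comparing coefficients, $\int H_k\dd P_u=(u-u_\circ)^k$ and
\[
\int H_k^2\dd P_u=\prod_i\sum_{n=0}^{k_i}\binom{k_i}{n}^2n!\,(v_i/t_i)^n\,(u-u_\circ)_i^{2(k_i-n)}.
\]
The functions $h_k=\sqrt{t^k/k!}\,H_k$ are the orthonormal Hermite or Charlier polynomials of $P_\circ$. Those with $|k|\le n$ span the polynomials of degree at most $n$. The last display gives
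\begin{equation}\label{eq:poly}
\int h_k^2\dd P_u\le C_k\ \text{ if }\max_it_i\le1,\qquad
\Var_{P_u}H_k\le C_k(s^{-1}+s^{-|k|})\ \text{ if }t=s\one .
\end{equation}

A \emph{configuration} is a tuple $\theta=(\theta^1,\dots,\theta^d)\in\Omega:=(\Psi^K)^d$. Its histogram, mixture law, mixture density and moments are
\[
\nu_\theta=\frac1d\sum_j\delta_{\theta^j},\quad
\mu_\theta=\frac1d\sum_jP_{\theta^j},\quad
f_\theta=\frac1d\sum_j\ell_{\theta^j},\quad
\mm_k(\theta)=\frac1d\sum_j(\theta^j-u_\circ)^k .
\]
By orthonormality,
\begin{equation}\label{eq:rho}
\varrho_t(\theta,\theta')^2:=\int(f_\theta-f_{\theta'})^2\dd P_\circ
=\sum_{k\ne0}\frac{t^k}{k!}\big(\mm_k(\theta)-\mm_k(\theta')\big)^2 .
\end{equation}
Monotone coupling of each component gives
\begin{equation}\label{eq:W}
W(\mu_\theta,\mu_{\theta'})\le|t|\,W(\nu_\theta,\nu_{\theta'}).
\end{equation}
Finally, laws on $\Psi^K$ form a compact set and are determined by their moments. This has the following consequence.

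\smallskip\noindent\textbf{Fact M}: For each $\Delta>0$ there are an integer $p(\Delta)$ and $c>0$ such that two laws on $\Psi^K$ at distance $W\ge\Delta$ differ by at least $c$ in some moment $\mm_k$ with $|k|\le p(\Delta)$.

\section{Problem Model, Specific Examples, and Preview of the Main Result}\label{sec:model}

\subsection{Problem model}

Under the configuration $\theta$, a pull of arm $i$ returns $d$ independent coordinates, independently of the past. Coordinate $j$ has law
\[
\mathcal N(\theta_i^j/d,\,1/d)\qquad\text{or}\qquad\mathrm{Poisson}(\theta_i^j/d).
\]
This normalisation keeps the relative entropy of one pull bounded as $d$ grows. Suppose arm $i$ is pulled $N_i$ times, and let $X^j_i$ be the sum of its $j$th coordinates. Then $X=(X^1,\dots,X^d)$ is sufficient, and the $X^j$ are independent with laws $P^t_{\theta^j}$, where $t=N/d$. We write $\hat\mu=\frac1d\sum_j\delta_{X^j}$.

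The hypotheses are nonempty sets $\Theta_1,\dots,\Theta_M\subset\Omega$, $M\ge2$. Each is invariant under permutations of $\theta^1,\dots,\theta^d$. Put $\Theta_{-l}=\bigcup_{m\ne l}\Theta_m$. We assume that $\Theta_l$ does not meet the closure of $\Theta_{-l}$. Define
\[
\dist(\theta,\theta')=\frac1d\sum_j|\theta^j-\theta'^j|,\qquad
S_\Delta=\bigcup_l\{\theta\in\Theta_l:\dist(\theta,\Theta_{-l})\ge\Delta\}.
\]
By invariance and Birkhoff's theorem, $W(\nu_\theta,\nu_{\theta'})\ge\Delta$ whenever $\theta\in S_\Delta\cap\Theta_l$ and $\theta'\in\Theta_{-l}$.

A policy chooses arms $a_1,a_2,\dots$ adaptively, possibly at random, stops at time $\tau$, and declares a hypothesis. It is \emph{admissible} if, for every $l$ and every $\theta\in\Theta_l$, it stops and declares $l$ with probability at least $1-\alpha$. We write $\mathbb P_\theta,\mathbb E_\theta$ for probability and expectation under $\theta$, and $\bar{\mathbb P}_\theta,\bar{\mathbb E}_\theta$ for their averages over the $d!$ relabellings of $\theta$.

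\subsection{Examples}

\begin{itemize}
\item \emph{Odd arm identification}: For $K\ge3$, hypothesis $l$ says that all arms except $l$ share a mean vector, and that arm $l$ has a different one.
\item \emph{Clustering}: The arms form a known number of groups, each with its own mean vector. The hypothesis is the partition.
\item \emph{Best arm identification for a symmetric score}: We seek the unique arm that maximises a continuous symmetric function of its mean vector, such as its energy or its entropy.
\item \emph{Closest pair}: We seek the unique pair of arms whose mean vectors are nearest in an $\ell^p$ norm.
\end{itemize}
A linear score with unequal weights on the coordinates is not label-invariant, and is not covered.

\subsection{Costs}

A switch from arm $a$ to arm $a'$ costs $g(a,a')\in[0,g_{\max}]$, with $g(a,a)=0$. As in \cite{PBGS}, the total cost is
\[
\Cost=\tau+\sum_{n=1}^{\tau-1}g(a_n,a_{n+1}).
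\]

\subsection{Problem statement and a preview of the main result}

We consider an arbitrary sequence of problems with $\alpha\to0$, and assume $L\ge1$. The quantities $K$, $\Psi$ and $g_{\max}$ stay fixed, while $d$, $M$ and the hypothesis sets may change. All limits are along this sequence. We seek the optimal expected cost to within a factor $1+o(1)$.

For two configurations, define
\begin{equation}\label{eq:J}
J_t(\theta,\theta')=\inf\Big\{\sum_{j=1}^dD(R_j\|P^t_{\theta'^j}):\ \frac1d\sum_{j=1}^dR_j=\frac1d\sum_{j=1}^dP^t_{\theta^j}\Big\},
\end{equation}
where the $R_j$ are probability laws. For $\theta\in\Theta_l$, put
\begin{equation}\label{eq:nstar}
F_t(\theta)=\inf_{\theta'\in\Theta_{-l}}J_t(\theta,\theta'),\qquad
n^*(\theta)=\inf\{\,d|t|:\ F_t(\theta)\ge L\,\}.
\end{equation}
We shall show that $n^*(\theta)$ is the answer.

The choice $R_j=P_{\theta^j}$ in \eqref{eq:J} gives the usual relative entropy of the data. With that choice, \eqref{eq:nstar} would be the value $L/D^*(\theta)$ of \cite{PBGS}, where
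\[
D^*(\theta)=\sup_{|t|=1}\ \inf_{\theta'\in\Theta_{-l}}\ \frac1d\sum_jD(P^t_{\theta^j}\|P^t_{\theta'^j}).
\]
In \eqref{eq:J} the alternative has an easier task: it only has to reproduce the histogram of the data.

\section{The Converse (Lower bound on delay)}\label{sec:converse}

We begin with the properties of $J_t$.

\begin{lemma}\label{lem:J}
Let $\theta,\theta'\in\Omega$ and let $t$ be an allocation.
\begin{enumerate}
\item[(i)] There is $b\in\mathbb R^d$ such that the \emph{potential}
\[
\varphi=\log(f_\theta/G_b),\qquad G_b=\frac1d\sum_je^{-b_j}\ell_{\theta'^j},
\]
satisfies $\int e^{\varphi}\dd P_{\theta'^j}=e^{b_j}$ for all $j$. The laws $R_j=e^{\varphi-b_j}P_{\theta'^j}$ attain \eqref{eq:J}. For every $\tilde\theta\in\Omega$,
\begin{equation}\label{eq:dual}
J_t(\tilde\theta,\theta')\ge d\int\varphi\dd\mu_{\tilde\theta}-\sum_jb_j,
\end{equation}
with equality when $\tilde\theta=\theta$.
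\item[(ii)] $d\,D(\mu_\theta\|\mu_{\theta'})\le J_t(\theta,\theta')\le\sum_jD(P_{\theta^j}\|P_{\theta'^j})$.
\item[(iii)] $J_t$ is nondecreasing in each $t_i$, and $J_{\lambda t}\ge\lambda J_t$ for $\lambda\ge1$.
\item[(iv)] Let $p_0=p(\Delta)$. There are $0<c_0\le C_0$, depending only on $K,\Psi,\Delta$, such that on $S_\Delta$
\[
\underline s:=c_0\frac Ld\ \le\ \frac{n^*(\theta)}d\ \le\ \bar s:=C_0\max\Big\{\frac Ld,\Big(\frac Ld\Big)^{1/p_0}\Big\}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:J}.
\end{IEEEproof}

With $\varphi$ and $b$ as in (i), define
\begin{equation}\label{eq:Lambda}
\Lambda_{\theta,\theta'}(X)=\sum_j\varphi(X^j)-\sum_jb_j
=J_t(\theta,\theta')+d\int\varphi\dd(\hat\mu-\mu_\theta).
\end{equation}
By independence of the coordinates,
\begin{equation}\label{eq:evalue}
\mathbb E_{\theta'}\,e^{\Lambda_{\theta,\theta'}(X)}=1 .
\end{equation}

The likelihood averaged over relabellings is
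\[
\bar f_\theta(X)=\frac1{d!}\sum_\sigma\prod_j\ell_{\theta^{\sigma(j)}}(X^j).
\]
The next lemma is the main step of the converse.

\begin{lemma}\label{lem:LR}
Fix $\Delta,\epsilon>0$. Uniformly over $\theta,\theta'\in\Omega$ and $|t|\le4\bar s$,
\[
\bar{\mathbb P}_\theta\Big(\log\frac{\bar f_\theta(X)}{\bar f_{\theta'}(X)}>(1+\epsilon)J_t(\theta,\theta')+\epsilon L\Big)\to0 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendices~\ref{app:fluct} and \ref{app:LR}.
\end{IEEEproof}

\begin{proposition}[Converse]\label{prop:converse}
Fix $\Delta>0$ and $0<\epsilon<1/3$. Uniformly over admissible policies and $\theta\in S_\Delta$,
\[
\bar{\mathbb P}_\theta\big(\tau\le(1-3\epsilon)n^*(\theta)\big)\to0 .
\]
\end{proposition}
\begin{IEEEproof}
Let $\theta\in\Theta_l$. By Lemma~\ref{lem:J}(iv), $n^*=n^*(\theta)\to\infty$. On the event in question, round the final number of pulls of each arm up to a positive multiple of $\lfloor\epsilon n^*/K\rfloor$. The rounded vector $N$ has $|N|\le(1-2\epsilon)n^*$, and takes a bounded number of values.

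Fix one such $N$ and put $t=N/d$. Let $\mathcal E$ be the event that the policy declares $l$ after at most $N_i$ pulls of each arm $i$. Since a wrong declaration has probability at most $\alpha$, it suffices to show that $\bar{\mathbb P}_\theta(\mathcal E)\to0$.

We have $d|t|/(1-\epsilon)<n^*$, so $F_{t/(1-\epsilon)}(\theta)<L$. By Lemma~\ref{lem:J}(iii), some $\theta'\in\Theta_{-l}$ has $J_t(\theta,\theta')<(1-\epsilon)L$. All relabellings of $\theta'$ lie in $\Theta_{-l}$, so $\bar{\mathbb P}_{\theta'}(\mathcal E)\le\alpha$.

Generate the observations of each arm in advance. The event $\mathcal E$ is determined by the first $N_i$ observations of each arm and the policy's own randomness. The likelihood ratio of $\bar{\mathbb P}_\theta$ to $\bar{\mathbb P}_{\theta'}$ on these data is $\bar f_\theta(X)/\bar f_{\theta'}(X)$. Hence
\[
\bar{\mathbb P}_\theta(\mathcal E)\le e^{(1-\epsilon/2)L}\alpha
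+\bar{\mathbb P}_\theta\Big(\log\frac{\bar f_\theta}{\bar f_{\theta'}}>(1-\epsilon/2)L\Big),
\]
which tends to zero by Lemma~\ref{lem:LR}.
\end{IEEEproof}

\section{A Modified GLR Test Based on the Histogram}\label{sec:policy}

\subsection{Modified GLR statistic}

Given an estimate $\hat\theta\in\Theta_{\hat l}$ and fresh data $X$, we use
\[
Z=\inf_{\theta'\in\Theta_{-\hat l}}\Lambda_{\hat\theta,\theta'}(X).
\]
This is an infimum of continuous functions, so it is measurable. As in \cite{PBGS}, the numerator is an averaged likelihood. Here the prior is the estimated histogram, applied independently to each coordinate. The denominator is now averaged as well, with the weights $e^{-b_j}$. This stops the alternative from fitting the noise in each coordinate separately.

\subsection{Policy}

Fix $0<\epsilon\le1/10$, $\Delta>0$ and an integer $p_1\ge p_0$. Choose a finite set $\mathcal S\subset S_\Delta$ such that the moments $(\mm_k)_{|k|\le p_1}$ of each member of $S_\Delta$ are within $1/(dL)$ of those of some member of $\mathcal S$. For each $\vartheta\in\mathcal S$, Lemma~\ref{lem:J}(iii) provides an allocation $t(\vartheta)$, with $d\,t(\vartheta)$ an integer vector, such that
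\begin{equation}\label{eq:alloc}
F_{t(\vartheta)}(\vartheta)\ge(1+3\epsilon)L,\qquad d|t(\vartheta)|\le(1+4\epsilon)n^*(\vartheta)+K .
\end{equation}
Put $R=\lceil\log_2(4\bar s/\underline s)\rceil+\lceil\log_2(2d)\rceil$, so that $R=O(\log(3d))$. Each step below uses only its own observations, and samples each arm in one block. If $S_\Delta$ is empty, only the fallback is run.

\medskip\hrule\smallskip
\noindent\textbf{Policy $\pi(\epsilon,\Delta,p_1)$}
\smallskip\hrule\smallskip
\noindent For rounds $r=0,1,\dots,R$, set $s=s_r=\min\{2^r\underline s,4\bar s\}$ and do:
\begin{enumerate}
\item \emph{Pilot}. Pull each arm $\lceil\epsilon ds\rceil$ times and compute $\hat\mm_k=\frac1d\sum_jH_k(X^j)$. Let $\hat\theta$ minimise
\[
\sum_{1\le|k|\le p_1}\min(s,1)^{|k|}\big(\hat\mm_k-\mm_k(\vartheta)\big)^2
\]
over $\vartheta\in\mathcal S$. Let $\hat l$ be its hypothesis and let $\hat t=t(\hat\theta)$.
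\item If $|\hat t|>s$, go to the next round.
\item \emph{Test}. Pull each arm $i$ exactly $d\hat t_i$ times. If $Z\ge L+\log(2R+2)$, stop and declare $\hat l$.
\end{enumerate}
\emph{Fallback}. If no round stops, do the following for $n=0,1,\dots$. Pull each arm $N_n=\lceil C_14^n(d+L)\rceil$ times and put $\tilde\theta=dX/N_n$. If exactly one hypothesis set has a point within distance $2^{-n/2}$ of $\tilde\theta$, stop and declare it. The constant $C_1$ is chosen in Appendix~\ref{app:adm}.
\smallskip\hrule\medskip

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Consider a sequence of problems as in Section~\ref{sec:model}, with $\alpha\to0$.
\begin{enumerate}
\item[(a)] For every $\Delta>0$, uniformly over admissible policies and $\theta\in S_\Delta$,
\[
\bar{\mathbb E}_\theta[\Cost]\ge(1-o(1))\,n^*(\theta).
\]
\item[(b)] Suppose $\log\log(3d)=o(L)$. There is an admissible policy for each problem such that, for every $\Delta>0$, uniformly over $\theta\in S_\Delta$,
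\[
\mathbb E_\theta[\Cost]\le(1+o(1))\,n^*(\theta).
\]
\item[(c)] For any sequence $(d,\alpha)$ with $d$ even, $\alpha\to0$ and $\liminf\log\log(3d)/L>0$, there are Gaussian problems with $K=1$ and $M=2$ for which the conclusion of (b) is false.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (a) follows from Proposition~\ref{prop:converse}, because $\Cost\ge\tau$. Part (c) is proved in Appendix~\ref{app:sharp}. Part (b) rests on two propositions.

\begin{proposition}[Admissibility]\label{prop:adm}
The policy $\pi(\epsilon,\Delta,p_1)$ is admissible. The fallback has expected cost $O(d+L)$, uniformly on $S_\Delta$.
\end{proposition}
\begin{IEEEproof}
The tests are valid by \eqref{eq:evalue}. See Appendix~\ref{app:adm}.
\end{IEEEproof}

\begin{proposition}[Achievability]\label{prop:ach}
Suppose that $\log\log(3d)=o(L)$ and that $L/d$ converges in $[0,\infty]$. For all $\epsilon$ and $\Delta$ there is $p_1$ such that $\pi(\epsilon,\Delta,p_1)$ satisfies, uniformly on $S_\Delta$,
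\[
\mathbb E_\theta[\Cost]\le\big(1+(10+9K)\epsilon+o(1)\big)\,n^*(\theta).
\]
\end{proposition}
\begin{IEEEproof}
With high probability, a test that is carried out ends the search and uses little more than $n^*$ pulls. The pilot lengths form a geometric series. See Appendix~\ref{app:ach}.
\end{IEEEproof}

Let $\mathcal R(\Delta)$ be the infimum over admissible policies of $\sup_{\theta\in S_\Delta}\mathbb E_\theta[\Cost]/n^*(\theta)$. Every subsequence has a further subsequence on which $L/d$ converges in $[0,\infty]$. The two propositions therefore give $\limsup\mathcal R(\Delta)\le1$ for each fixed $\Delta$. The same then holds when $\Delta$ decreases to zero slowly enough along the sequence. Policies that nearly attain $\mathcal R(\Delta)$ for this choice prove (b).
\end{IEEEproof}

\section{Evaluation of the Optimal Cost}\label{sec:eval}

The proofs for this section are in Appendix~\ref{app:eval}.

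\begin{proposition}\label{prop:limits}
Fix $\Delta>0$. The following hold uniformly over $l$ and $\theta\in S_\Delta\cap\Theta_l$.
\begin{enumerate}
\item[(i)] We always have $n^*(\theta)\ge L/D^*(\theta)$. If $d=o(L)$, then $n^*(\theta)\sim L/D^*(\theta)$.
\item[(ii)] If the arms are Gaussian and $L=o(d)$, then
\[
n^*(\theta)\sim\inf\Big\{|N|:\ N\in(0,\infty)^K,\ \inf_{\theta'\in\Theta_{-l}}\sum_{k\ne0}\frac{N^k\big(\mm_k(\theta)-\mm_k(\theta')\big)^2}{2\,k!\,d^{|k|-1}}\ge L\Big\}.
\]
\end{enumerate}
\end{proposition}

For example, let the hypotheses be two fixed histograms whose first differing moments have order $p$. Then (ii) gives $n^*\asymp d^{1-1/p}L^{1/p}$. Every $p\ge1$ occurs: take $K=1$, let $d$ be a multiple of $2^{p-1}$, and condition a $\mathrm{Binomial}(p,1/2)$ variable on being even or on being odd.

We next consider Gaussian odd arm identification. Let arm $l$ have parameter vector $y\in\Psi^d$, and let the other arms have $y'\ne y$. Write $\langle\cdot\rangle$ for the average over coordinates, and put $q=\langle(y-y')^2\rangle$. For an allocation $t$ and $m\ne l$, put
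\[
t'=|t|-t_l-t_m,\qquad e_m=\frac{t_lt'}{t_l+t'} .
\]
Draw a coordinate $\mathbf j$ uniformly and then $x\sim P^t_{\theta^{\mathbf j}}$. Define
\[
Y=\sqrt{e_m}\Big(\frac{x_l}{t_l}-\frac1{t'}\sum_{i\ne l,m}x_i\Big),\qquad
V=\Big(x_m,\sum_{i\ne m}x_i\Big).
\]

\begin{proposition}[Odd arm]\label{prop:odd}
For every $d$ and $t$,
\begin{equation}\label{eq:odd}
\inf_{\theta'\in\Theta_m}J_t(\theta,\theta')=d\Big(\frac{e_mq}2-I(\mathbf j;Y\mid V)\Big).
\end{equation}
Suppose also that $L=o(d)$, that $q$ is bounded away from zero, and that $\langle y\rangle=\langle y'\rangle$ and $\langle y^2\rangle=\langle y'^2\rangle$. With $\gamma_K=\big(1+\sqrt{(K-1)/(K-2)}\big)^{-2}$,
\[
n^*(\theta)\sim\frac1q\sqrt{\frac{8dL}{\gamma_K(1-2\gamma_K)}},\qquad\text{whereas}\qquad
\frac L{D^*(\theta)}=\frac{2L}{\gamma_Kq}.
\]
\end{proposition}

The first term in \eqref{eq:odd} is the evidence counted by the fixed-dimensional theory. The conditional mutual information is the part of it that goes into learning the parameters.

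\begin{corollary}[Large alphabets]\label{cor:cat}
Suppose that a pull of arm $i$ returns one symbol, equal to $j$ with probability $\theta^j_i/d$. Assume that $\Psi\subset(0,\infty)$ and that $\sum_j\theta_i^j=d$ for all $i$ on every hypothesis set. Then parts (a) and (b) of Theorem~\ref{thm:main} hold, with $n^*$ computed for the Poisson family.
\end{corollary}

\appendices

\section{Proof of Lemma~\ref{lem:J}}\label{app:J}

In all the appendices, $c$ and $C$ denote positive constants that do not depend on $d$, $\alpha$, the allocation or the configurations.

(i) The smooth function $\Phi(b)=-\int\log G_b\dd\mu_\theta-\frac1d\sum_jb_j$ is unchanged when a constant is added to all the $b_j$. We have
\[
\log G_b(x)\ge-\min_jb_j-\log d-C(|x|+|t|).
\]
Hence $\Phi(b)\to-\infty$ as $b\to\infty$ within $\{\sum_jb_j=0\}$, and $\Phi$ has a maximiser. At the maximiser the partial derivatives vanish, which means
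\begin{equation}\label{eq:crit}
\int\frac{e^{-b_j}\ell_{\theta'^j}}{G_b}\dd\mu_\theta=1\quad\text{for all }j .
\end{equation}
This is the identity $\int e^\varphi\dd P_{\theta'^j}=e^{b_j}$. So the $R_j$ are probability laws, and their average is $e^\varphi G_bP_\circ=\mu_\theta$. Their total relative entropy is $d\int\varphi\dd\mu_\theta-\sum_jb_j$.

Now let $\tilde R_j$ be any laws with average $\mu_{\tilde\theta}$. The Donsker--Varadhan inequality gives $D(\tilde R_j\|P_{\theta'^j})\ge\int\varphi\dd\tilde R_j-b_j$. Summing over $j$ proves \eqref{eq:dual} and the optimality of the $R_j$.

(ii) The first inequality is joint convexity of relative entropy. For the second, take $R_j=P_{\theta^j}$.

(iii) If $t\le t'$ componentwise, sufficiency gives a Markov kernel, not depending on $u$, that maps $P_u^{t'}$ to $P^t_u$. Apply it to the $R_j$. Monotonicity follows from data processing.

Next let $m<n$ be positive integers and put $t_0=t/m$. Sufficiency also gives a kernel that splits a sample of $P_u^{nt_0}$ into $n$ independent samples of $P_u^{t_0}$. It does not depend on $u$, and its output is exchangeable. Apply it to the optimal $R_j$ for the allocation $nt_0$, obtaining $Y_1,\dots,Y_n$. Let $D_i$ be the relative entropy of the law of $(Y_1,\dots,Y_i)$ with respect to $(P^{t_0}_{\theta'^j})^{\otimes i}$. By the chain rule,
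\[
D_i-D_{i-1}=D_1+I(Y_i;Y_1,\dots,Y_{i-1}),
\]
which is nondecreasing in $i$ by exchangeability. This gives Han's inequality $D_m\le\frac mnD_n$, and $D_n\le D(R_j\|P^{nt_0}_{\theta'^j})$. The laws of $Y_1+\dots+Y_m$, one for each $j$, are feasible for $J_t$. Hence $J_t\le\frac mnJ_{(n/m)t}$. Real $\lambda$ follows by monotonicity and rational approximation from below.

(iv) By (ii), $J_t\le Cd|t|$, which gives the lower bound. For the upper bound take $t=s\one$ with $s\le1$, and let $\theta'$ be an alternative to $\theta$. Choose $k$ from Fact M. Relative entropy dominates squared Hellinger distance, so by Cauchy--Schwarz and \eqref{eq:poly},
\[
D(\mu_\theta\|\mu_{\theta'})\ge\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2\dd P_\circ
\ge\frac{\big(\int h_k\dd(\mu_\theta-\mu_{\theta'})\big)^2}{2\int h_k^2\dd(\mu_\theta+\mu_{\theta'})}\ge c\,s^{p_0}.
\]
With (ii) and (iii), this yields $F_{s\one}(\theta)\ge cd\min(s,s^{p_0})$ for all $s>0$. The upper bound follows. \hfill\IEEEQED

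\section{A fluctuation lemma}\label{app:fluct}

Fix $\Delta$, and call $s\in[\underline s,4\bar s]$ a \emph{scale}. To prove that a quantity tends to zero we may pass to subsequences. We therefore assume one of two cases.

\emph{Case A}: $L/d$ converges to a limit in $(0,\infty]$. Then every scale satisfies $s\ge c$ and $cL\le ds\le CL$. Constants may depend on the limit.

\emph{Case B}: $L/d\to0$. Put $p=p_0+1$. Every scale satisfies $s\le C(L/d)^{1/p_0}$, so
\begin{equation}\label{eq:caseB}
s\to0,\qquad ds^p=o(L),\qquad s\log(ed)=o(L).
\end{equation}
For the last relation, write $\log(ed)=\log(ed/L)+\log L$. Let $B=\{x:|x|\le2p\}$. For $|t|\le s$, $u\in\Psi^K\cup\{u_\circ\}$ and any constant $C$, Gaussian and Poisson tail bounds give
\begin{equation}\label{eq:tails}
\int e^{\pm C|x|}\dd P_u=1+O(\sqrt s),\qquad\int_{B^c}e^{C|x|}\dd P_u=O(s^{2p}).
\end{equation}
The first estimate has a consequence that we use twice. If $\psi$ is $C$-Lipschitz and $\int e^\psi\dd P=1$ for a mixture $P$ of the $P_u$, then $\psi(0)=O(\sqrt s)$, and so
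\begin{equation}\label{eq:psi}
|\psi(x)|\le C(|x|+\sqrt s).
\end{equation}

For a difference $\zeta$ of two probability laws, define the seminorm
\[
\|\zeta\|_t=\sup_{\vartheta,\vartheta'\in\Omega}\frac{d\,\big|\int\varphi\dd\zeta\big|}{J_t(\vartheta,\vartheta')+L},
\]
where $\varphi$ is the potential of the pair $(\vartheta,\vartheta')$.

\begin{lemma}\label{lem:fluct}
The following hold uniformly over scales $s$, allocations $|t|\le s$, and $\theta,\tilde\theta\in\Omega$.
\begin{enumerate}
\item[(i)] $\mathbb E_\theta\|\hat\mu-\mu_\theta\|_t\to0$. In Case A, also $\mathbb E_\theta W(\hat\mu,\mu_\theta)=o(s)$.
\item[(ii)] $\|\mu_\theta-\mu_{\tilde\theta}\|_t$ is at most $C\,W(\nu_\theta,\nu_{\tilde\theta})$ in Case A, and at most $C\sqrt{d/L}\,\varrho_{s\one}(\theta,\tilde\theta)$ in Case B.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Case A}. Potentials are $C$-Lipschitz and $d/L\le C/s$, so $\|P-P'\|_t\le C\,W(P,P')/s$. Part (ii) follows from \eqref{eq:W}. It remains to prove $\mathbb E_\theta W(\hat\mu,\mu_\theta)=o(s)$.

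If $L/d\to\infty$, then $s\to\infty$. Coupling each $X^j$ with an independent copy gives the bound $C\sqrt s$.

Otherwise $s\asymp1$, $d\to\infty$ and $\mathbb E_\theta|X^j|^2\le C$. Fix $\epsilon>0$. Send each $x$ with $|x|\le1/\epsilon$ to a nearest point of a finite $\epsilon$-net, and send every other $x$ to $0$. This moves each of $\hat\mu$ and $\mu_\theta$ by at most $C\epsilon$ in expected $W$-distance. The two images live on a fixed finite set, and their masses at each point differ by at most $d^{-1/2}$ in expectation. Thus $\limsup\mathbb E_\theta W\le C\epsilon$, and $\epsilon$ is arbitrary.

\emph{Case B}. Let $\varphi,b$ belong to a pair $(\vartheta,\vartheta')$ with value $J$. Put $\Sigma^2=\Var_{P_\circ}\varphi$ and $\psi_j=\varphi-b_j$. On $B$, the function $\psi_j$ is bounded by \eqref{eq:psi}, and $\ell_u\ge c$. Therefore
\[
D(R_j\|P_{\vartheta'^j})=\int\big(\psi_je^{\psi_j}-e^{\psi_j}+1\big)\dd P_{\vartheta'^j}
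\ge c\int_B\psi_j^2\dd P_\circ\ge c\Sigma^2-Cs^{2p}.
\]
Summing over $j$ and using \eqref{eq:caseB} gives $d\Sigma^2\le C(J+L)$. Hence
\begin{equation}\label{eq:Sigma}
\frac{d\,\Sigma}{J+L}\le C\sqrt{d/L}.
\end{equation}
By Cauchy--Schwarz, $|\int\varphi\dd(\mu_\theta-\mu_{\tilde\theta})|\le\Sigma\varrho_t\le\Sigma\varrho_{s\one}$. This proves (ii).

For (i), subtract a constant so that $\varphi(0)=0$. There is a polynomial $Q$ of degree at most $2p$ with $|\varphi-Q|\le\omega$ on the sample space, where $\omega$ does not depend on $\varphi$:
\begin{itemize}
\item In the Gaussian case, take the Taylor polynomial at $0$ and $\omega=C|x|^{2p+1}$. The derivatives of $\log f_\vartheta$ and $\log G_b$ are cumulants of laws on $\Psi^K$, so those of order $2p+1$ are bounded.
\item In the Poisson case, take the Newton interpolation polynomial on $B\cap\mathbb N^K$. Its coefficients are bounded because $|\varphi(x)|\le C|x|$. So we may take $\omega=C|x|^{2p}1_{B^c}$.
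\end{itemize}
In both cases $\int\omega^2\dd P_u=O(s^{2p})$ for $u\in\Psi^K\cup\{u_\circ\}$. Thus $Q$ has standard deviation at most $\Sigma+Cs^p$ under $P_\circ$. Expanding $Q$ in the $h_k$ gives
\[
\Big|\int\varphi\dd(\hat\mu-\mu_\theta)\Big|\le(\Sigma+Cs^p)\,T+\int\omega\dd(\hat\mu+\mu_\theta),
\qquad
T^2=\sum_{1\le|k|\le2p}\Big(\int h_k\dd(\hat\mu-\mu_\theta)\Big)^2 .
\]
The variable $T$ does not depend on $\varphi$, and $\mathbb E_\theta T^2\le C/d$ by independence and \eqref{eq:poly}. With \eqref{eq:Sigma}, we obtain
\[
\mathbb E_\theta\|\hat\mu-\mu_\theta\|_t\le CL^{-1/2}+Cds^p/L\to0 .
\]
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:LR}}\label{app:LR}

Take $s=4\bar s$, and write $\mu=\mu_\theta$ and $J=J_t(\theta,\theta')$. A symmetric function of $X$ has the same law under $\bar{\mathbb P}_\theta$ and $\mathbb P_\theta$, so we may use either. With $b$ from Lemma~\ref{lem:J}(i), put
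\[
\kappa_j=e^{-b_j}\ell_{\theta'^j}/G_b .
\]
Then $\log\kappa_j$ is $C$-Lipschitz, $\frac1d\sum_j\kappa_j\equiv1$, and $\int\kappa_j\dd\mu=1$ by \eqref{eq:crit}. Let $\kappa$ be the matrix with entries $\kappa_{jn}=\kappa_j(X^n)$. We have the identity
\begin{equation}\label{eq:decomp}
\log\frac{\bar f_\theta(X)}{\bar f_{\theta'}(X)}
=\log\frac{\bar f_\theta(X)}{\prod_nf_\theta(X^n)}+\Lambda_{\theta,\theta'}(X)-\log\frac{\per\kappa}{d!}.
\end{equation}
By \eqref{eq:Lambda}, the middle term is at most $J+(J+L)\|\hat\mu-\mu\|_t$, which Lemma~\ref{lem:fluct}(i) controls. We show that each of the other two terms exceeds any fixed positive multiple of $L$ with vanishing probability.

\subsection{The numerator}

The first term has mean $D_0=D(\bar{\mathbb P}_\theta\|\mu^{\otimes d})$, where $\bar{\mathbb P}_\theta$ here denotes the law of $X$. Its positive part has mean at most $D_0+1$. By Markov's inequality it suffices to prove $D_0=o(L)$.

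Since $\bar f_\theta\le(d^d/d!)\prod_nf_\theta(X^n)$, we have $D_0\le d$. This settles the case $L/d\to\infty$.

For the other cases, let $\sigma$ be the random relabelling. By the chain rule and convexity,
\[
D_0\le\sum_{n=1}^d\mathbb E\,D\big(\mathrm{Law}(X^n\mid\sigma(1),\dots,\sigma(n-1))\,\big\|\,\mu\big).
\]
The conditional law is the average of $d-n+1$ of the laws $P_{\theta^j}$, drawn without replacement. Its expected $\chi^2$-divergence from $\mu$ is thus at most $\max_j\chi^2(P_{\theta^j}\|\mu)/(d-n+1)$. By convexity,
\[
\chi^2(P_u\|\mu)\le\max_{u'\in\Psi^K}\chi^2(P_u\|P_{u'})\le e^{Cs}-1 .
\]
As $D\le\chi^2$, we get $D_0\le(e^{Cs}-1)\log(ed)$. This is $O(\log d)=o(L)$ when $L\asymp d$. It is $o(L)$ in Case B by \eqref{eq:caseB}.

\subsection{The permanent}

Call a nonnegative $d\times d$ matrix \emph{balanced} if every row and every column has average $1$. We use two classical results.
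\begin{itemize}
\item Every matrix with positive entries can be written as $w^*_{jn}e^{y_j+z_n}$ with $w^*$ balanced \cite{Sinkhorn}.
\item Every balanced matrix has permanent at least $d!$ (the van der Waerden inequality \cite{Egorychev,Falikman}).
\end{itemize}
Write $\kappa$ in this form. For any balanced $w$,
\begin{equation}\label{eq:vdw}
-\log\frac{\per\kappa}{d!}\le-\sum_jy_j-\sum_nz_n
=\frac1d\sum_{j,n}w_{jn}\log\frac{w^*_{jn}}{\kappa_{jn}}
\le\frac1d\sum_{j,n}w_{jn}\log\frac{w_{jn}}{\kappa_{jn}}=:\mathcal D(w).
\end{equation}
The last inequality is nonnegativity of relative entropy. It remains to choose $w$.

\emph{Case A}. An optimal coupling of $\hat\mu$ and $\mu$ gives laws $\Gamma_1,\dots,\Gamma_d$ with average $\mu$ and with $\sum_n\int|x-X^n|\,\Gamma_n(\mathrm dx)=d\,W(\hat\mu,\mu)$. The matrix $w_{jn}=\int\kappa_j\dd\Gamma_n$ is balanced. By Jensen's inequality and the Lipschitz property,
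\[
\mathcal D(w)\le\sum_n\int\frac1d\sum_j\kappa_j(x)\log\frac{\kappa_j(x)}{\kappa_j(X^n)}\,\Gamma_n(\mathrm dx)\le Cd\,W(\hat\mu,\mu).
\]
By Lemma~\ref{lem:fluct}(i), the right side has mean $o(ds)=o(L)$.

\emph{Case B}. By \eqref{eq:psi}, $|\log\kappa_j(x)|\le C(|x|+\sqrt s)$. In particular $\kappa_j\ge c_1$ on $B$ for a constant $c_1>0$. The row averages $r_j=\int\kappa_j\dd\hat\mu$ have mean $1$ and satisfy $\frac1d\sum_jr_j=1$. By \eqref{eq:tails} and independence,
\[
\mathbb E_\theta\max_j|r_j-1|=O(\sqrt s),\qquad\mathbb E_\theta(r_j-1)^2\le C/d .
\]
So, with probability tending to one, $\max_j|r_j-1|\le c_1/2$ and $\hat\mu(B)\ge1/2$. On this event,
\[
w_{jn}=\kappa_{jn}-(r_j-1)\frac{1_B(X^n)}{\hat\mu(B)}
\]
is nonnegative and balanced. Use $w\log(w/\kappa)\le(w-\kappa)+(w-\kappa)^2/\kappa$, and note that the linear terms sum to zero. This gives
\[
\mathcal D(w)\le\frac2{c_1}\sum_j(r_j-1)^2,
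\]
and the right side has bounded mean.

In both cases, \eqref{eq:vdw} and Markov's inequality control the last term of \eqref{eq:decomp}. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:adm} on Admissibility}\label{app:adm}

Let $\theta\in\Theta_l$ be true, and condition on the pilot of a round. If $\hat l\ne l$, then $\theta\in\Theta_{-\hat l}$, so $Z\le\Lambda_{\hat\theta,\theta}$. By \eqref{eq:evalue} and Markov's inequality, the round stops with probability at most $\alpha/(2R+2)$. The rounds thus contribute at most $\alpha/2$ to the error probability.

Consider stage $n$ of the fallback. For $|\lambda|\le1$, each centred entry of $X$ has log moment generating function at most $C\lambda^2N_n/d$. A Chernoff bound and a union bound over the $2^{Kd}$ sign patterns give
\[
\mathbb P_\theta\big(\dist(\tilde\theta,\theta)>2^{-n/2}\big)\le2^{Kd}e^{-cN_n2^{-n}}\le\alpha\,2^{-n-3},
\]
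provided $C_1$ is large enough in terms of $K$ and $\Psi$. With probability at least $1-\alpha/4$, none of these events occurs. In that case any declaration is correct, and one is made at the latest when $2\cdot2^{-n/2}<\dist(\theta,\Theta_{-l})$. This proves admissibility.

For $\theta\in S_\Delta$, each stage with $2\cdot2^{-n/2}<\Delta$ stops with probability at least $7/8$, independently of earlier stages. Stage $n$ costs $O(4^n(d+L))$. The expected cost is therefore $O(d+L)$. \hfill\IEEEQED

\section{Achievability}\label{app:ach}

Let $\theta\in S_\Delta\cap\Theta_l$ and $n^*=n^*(\theta)$. For a round at scale $s$, put
\[
\xi=\sup_{|t|\le s}\|\mu_\theta-\mu_{\hat\theta}\|_t,\qquad\xi'=\|\hat\mu-\mu_\theta\|_{\hat t}.
\]
Here $\hat\mu$ comes from the test data, and $\xi'=0$ if the test is skipped. Call the round \emph{good} if $\xi+\xi'\le\epsilon$.

\subsection{Rounds are good with high probability}

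The test data are fresh, so $\xi'\to0$ in probability by Lemma~\ref{lem:fluct}(i).

The pilot estimates $\hat\mm_k$ are unbiased. By \eqref{eq:poly}, their variances are at most $C(s^{-1}+s^{-|k|})/d$. The triangle inequality and the definitions of $\hat\theta$ and $\mathcal S$ give
\begin{equation}\label{eq:pilot}
\mathbb E_\theta\sum_{1\le|k|\le p_1}\min(s,1)^{|k|}\big(\mm_k(\hat\theta)-\mm_k(\theta)\big)^2\le\frac C{d\max(s,1)}+\frac C{(dL)^2},
\end{equation}
where $C$ may depend on $\epsilon$ and $p_1$.

In Case A the right side tends to zero, and the weights are bounded below. Fix $\Delta'>0$ and take $p_1\ge p(\Delta')$. By Fact M, $W(\nu_\theta,\nu_{\hat\theta})<\Delta'$ with probability tending to one. The constant in Lemma~\ref{lem:fluct}(ii) does not depend on $p_1$. We can therefore choose $\Delta'$ so that $\xi\le\epsilon/2$ on this event.

In Case B, \eqref{eq:rho} and \eqref{eq:pilot} give $\mathbb E_\theta\varrho_{s\one}(\theta,\hat\theta)^2\le C/d+Cs^p$. By Lemma~\ref{lem:fluct}(ii) and \eqref{eq:caseB}, $\mathbb E_\theta\xi^2\le C(1+ds^p)/L\to0$.

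Thus each round is bad with probability at most some $\beta=o(1)$, uniformly in the round and in $\theta$.

\subsection{What happens in a good round}

\emph{If the test is carried out, the policy stops.} By \eqref{eq:Lambda} and \eqref{eq:alloc}, every $\theta'\in\Theta_{-\hat l}$ satisfies
\[
\Lambda_{\hat\theta,\theta'}\ge(1-\epsilon)J_{\hat t}(\hat\theta,\theta')-\epsilon L
\ge\big((1-\epsilon)(1+3\epsilon)-\epsilon\big)L\ge(1+\epsilon/2)L .
\]
This eventually exceeds the threshold, because $\log(2R+2)\le\log\log(3d)+C=o(L)$. The restriction on $d$ is used only here.

\emph{The test takes at most $(1+10\epsilon)n^*$ pulls, and it is carried out if $ds\ge2n^*$.} If $ds<(1+4\epsilon)n^*$, Step 2 enforces the bound. Otherwise, choose $t$ with $F_t(\theta)\ge(1+3\epsilon)L$ and $d|t|\le(1+4\epsilon)n^*\le ds$. By \eqref{eq:dual} and $\xi\le\epsilon$, every $\theta'\in\Theta_{-l}$ satisfies
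\[
J_t(\hat\theta,\theta')\ge(1-\epsilon)J_t(\theta,\theta')-\epsilon L\ge L .
\]
Since $J_t(\hat\theta,\hat\theta)=0$, we have $\hat\theta\notin\Theta_{-l}$. Hence $\hat l=l$ and $n^*(\hat\theta)\le(1+4\epsilon)n^*$. By \eqref{eq:alloc}, eventually
\[
d|\hat t|\le(1+4\epsilon)^2n^*+K\le(1+10\epsilon)n^*\le2n^*,
\]
which proves both claims.

\subsection{The expected cost}

Rounds use fresh data, so whether a round is good is independent of the earlier rounds. Let $r^*$ be the first round with $ds_r\ge2n^*$. By Lemma~\ref{lem:J}(iv),
\[
1\le r^*\le\lceil\log_2(4\bar s/\underline s)\rceil,\qquad ds_{r^*}\le4n^*,\qquad\sum_{r\le r^*}ds_r\le8n^* .
\]
Every good round from $r^*$ onwards stops the policy. So round $r^*+i$ is reached with probability at most $\beta^i$, and $ds_{r^*+i}\le2^{i+2}n^*$. Eventually, therefore,
\[
\mathbb E_\theta\sum_{r\text{ reached}}ds_r\le9n^* .
\]
The expected number of rounds reached is at most $r^*+2=O(\log n^*)$. The cost splits into five parts.
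\begin{itemize}
\item A round has at most $2K$ switches and $K$ extra pulls from rounding in the pilot. These cost $o(n^*)$ in expectation.
\item The remaining pilot pulls cost at most $9K\epsilon n^*$ in expectation.
\item A test in round $r$ takes at most $ds_r$ pulls. So tests in bad rounds cost at most $9\beta n^*$ in expectation.
\item At most one test occurs in a good round. It takes at most $(1+10\epsilon)n^*$ pulls.
\item The fallback is reached with probability at most $\beta^{1+\log_2(2d)}\le\beta/d$, once $\beta\le1/2$. By Proposition~\ref{prop:adm}, it contributes $O(\beta L)=o(n^*)$.
\end{itemize}
Adding these proves Proposition~\ref{prop:ach}. \hfill\IEEEQED

\section{Proofs for Section~\ref{sec:eval}}\label{app:eval}

\subsection{Proof of Proposition~\ref{prop:limits}}

(i) Lemma~\ref{lem:J}(ii) gives $F_t\le d|t|D^*$, and hence $n^*\ge L/D^*$.

For the other direction let $|t|\ge1$, and take the optimal $R_j$. Draw $\mathbf j$ uniformly, put $U'=\theta'^{\mathbf j}$, and draw $x\sim R_{\mathbf j}$. Since $x\sim\mu_\theta$, we can adjoin $U\sim\nu_\theta$ so that $x$ has law $P_U$ given $U$. Then
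\[
\frac{J_t}d=I(\mathbf j;x)+\mathbb E\log\frac{f_\theta(x)}{\ell_{U'}(x)}
\ge\mathbb E\log\frac{\ell_U(x)}{\ell_{U'}(x)}-I(U;x).
\]
We have
\[
\log\frac{\ell_U(x)}{\ell_{U'}(x)}=D(P_U\|P_{U'})+\sum_i\big(\eta(U_i)-\eta(U_i')\big)(x_i-t_iU_i),
\]
and the last sum has expected absolute value at most $C\sqrt{|t|}$. Comparison with the uniform mixture over a $|t|^{-1/2}$-net of $\Psi^K$ gives $I(U;x)\le C\log(2+|t|)$. By Birkhoff's theorem,
\[
J_t(\theta,\theta')\ge\min_\sigma\sum_jD\big(P_{\theta^j}\|P_{\theta'^{\sigma(j)}}\big)-Cd\sqrt{|t|}.
\]
Since $\Theta_{-l}$ is invariant, $\sup_{|t|=T}F_t(\theta)\ge d(TD^*-C\sqrt T)$ for $T\ge1$. On $S_\Delta$ we have $c\Delta^2\le D^*\le C$. If $d=o(L)$, then $T=(1+\epsilon)L/(dD^*)$ tends to infinity, and this supremum eventually exceeds $L$. This proves (i).

(ii) We are in Case B; take $s=4\bar s$. We claim that, uniformly over pairs of configurations and $|t|\le s$,
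\begin{equation}\label{eq:Jrho}
J_t=(1+o(1))\tfrac d2\varrho_t^2+o(L).
\end{equation}
On $B'=\{|x|\le s^{1/4}\}$ we have $\ell_u=1+o(1)$. Also $\psi_j=\varphi-b_j=o(1)$ there, by \eqref{eq:psi}. For Gaussian laws, the second bound in \eqref{eq:tails} remains true with $B'$ in place of $B$.

Write $f=f_\theta$ and $f'=f_{\theta'}$. Restricting a nonnegative integrand to $B'$ gives
\[
\frac{J_t}d\ge\int\Big(f\log\frac f{f'}-f+f'\Big)\dd P_\circ\ge(1-o(1))\frac{\varrho_t^2}2-O(s^{2p}).
\]
In the same way, with $\Sigma^2=\Var_{P_\circ}\varphi$,
\[
-\int\psi_j\dd P_{\theta'^j}=\int\big(e^{\psi_j}-1-\psi_j\big)\dd P_{\theta'^j}\ge(1-o(1))\frac{\Sigma^2}2-O(s^{2p}).
\]
Therefore
\begin{align*}
\frac{J_t}d&=\int\varphi\dd(\mu_\theta-\mu_{\theta'})+\frac1d\sum_j\int\psi_j\dd P_{\theta'^j}\\
&\le\Sigma\varrho_t-(1-o(1))\frac{\Sigma^2}2+O(s^{2p})\le(1+o(1))\frac{\varrho_t^2}2+O(s^{2p}).
\end{align*}
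This proves \eqref{eq:Jrho}. Both $J_t$ and $\varrho_t^2$ grow by at least a factor $\lambda$ when $t$ is multiplied by $\lambda\ge1$. So the least allocations at which the two sides reach $L$ against every alternative have asymptotically equal size. Substituting $t=N/d$ in \eqref{eq:rho} completes the proof. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:odd}}

Given $\mathbf j=j$, the variable $Y$ is $\mathcal N(\sqrt{e_m}(y^j-y'^j),1)$ and is independent of $V$. Hence
\[
E_0:=\mathbb E\,D\big(\mathrm{Law}(Y\mid V)\,\|\,\mathcal N(0,1)\big)=\frac{e_mq}2-I(\mathbf j;Y\mid V).
\]
Under $\mu_{\theta'}$ with $\theta'\in\Theta_m$, the variable $Y$ is standard normal and independent of $V$. Lemma~\ref{lem:J}(ii) and the chain rule give $J_t\ge dE_0$.

For equality, let $\theta'\in\Theta_m$ give the vector $y'$ to arm $m$, and the vector $\bar y=(t_ly+t'y')/(t_l+t')$ to all other arms. Then $V$ has the same law under $P_{\theta'^j}$ and $P_{\theta^j}$. The law of $x$ given $(Y,V)$ is common to all these distributions. Let $R_j$ draw $V$ as under $P_{\theta^j}$, and then draw $x$ from $\mu_\theta(\cdot\mid V)$. These laws average to $\mu_\theta$, and their total relative entropy is $dE_0$. This proves \eqref{eq:odd}.

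Now apply \eqref{eq:Jrho} to this minimiser, and put $z=y-y'$. The terms of \eqref{eq:rho} with $|k|=1$ vanish, since $\langle z\rangle=0$. The terms with $|k|=2$ sum to half the squared Frobenius distance between the second moment matrices of $(\sqrt{t_i}\theta^{\mathbf j}_i)_i$ and $(\sqrt{t_i}\theta'^{\mathbf j}_i)_i$. In a suitable orthonormal basis these vectors are
\[
\big(\sqrt{e_m}\,z,\ \sqrt{t_l+t'}\,\bar y,\ \sqrt{t_m}\,y'\big)\quad\text{and}\quad
\big(0,\ \sqrt{t_l+t'}\,\bar y,\ \sqrt{t_m}\,y'\big).
\]
Equality of the energies gives $\langle zy'\rangle=-q/2$ and $\langle z\bar y\rangle=q\big(t_l/(t_l+t')-1/2\big)$. Hence
\begin{align*}
\varrho_t^2&=\tfrac12e_m^2q^2+e_m(t_l+t')\langle z\bar y\rangle^2+e_mt_m\langle zy'\rangle^2+O(|t|^3)\\
&=\tfrac14q^2e_m\big(|t|-2e_m\big)+O(|t|^3).
\end{align*}
For fixed $|t|$, the main term increases with $e_m$, because $e_m\le|t|/4$. For fixed $t_l$ and $|t|$, the quantity $\min_me_m$ is largest when the other $t_i$ are equal. Maximising then over $t_l$ gives $\max\min_me_m=\gamma_K|t|$. Thus, for $T\le4\bar s$ with $T=O(\sqrt{L/d})$,
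\[
\sup_{|t|=T}F_t(\theta)=\tfrac18dq^2T^2\gamma_K(1-2\gamma_K)+o(L).
\]
This gives the formula for $n^*$. Finally, $\inf_{\theta'\in\Theta_m}\frac1d\sum_jD(P_{\theta^j}\|P_{\theta'^j})=e_mq/2$, so $D^*=\gamma_Kq/2$. \hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:cat}}

A Poisson pull is the histogram of a $\mathrm{Poisson}(1)$ number of independent symbols. So a Poisson policy can be simulated with categorical arms. By Wald's identity the expected number of pulls is unchanged, and the number of switches does not increase. Part (b) follows by simulating the policy of Theorem~\ref{thm:main}(b) for the problem in which every switch costs $g_{\max}$.

Conversely, a categorical policy can be run on Poisson arms. Put the symbols of each Poisson pull in random order, and store them until they are needed. The resulting symbol sequences are independent of the batch sizes. The number of pulls needed to collect $n$ symbols is the ceiling of a $\mathrm{Gamma}(n,1)$ variable, and has mean at most $n+1$. The simulation thus adds at most $K$ to the expected delay, and part (a) follows. \hfill\IEEEQED

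\section{The restriction on the dimension}\label{app:sharp}

We prove Theorem~\ref{thm:main}(c). Choose $0<\epsilon\le1/4$ such that eventually $\log\log(3d)\ge4\epsilon L$. Take one Gaussian arm, with $\Psi=[-2,2]$ and
\[
\Theta_1=\{0\},\qquad\Theta_2=\{\theta:\dist(\theta,0)\ge1\}.
\]
For each power of four $v\in[d^{-1/8},1]$, let $\theta_v$ have half its coordinates equal to $v+1$ and half equal to $v-1$. These configurations lie in $\Theta_2\cap S_1$. There are at least $c\log d\ge c'e^{4\epsilon L}$ of them.

We have $\varrho_t(\theta_v,0)^2=tv^2+O(t^2)$. For $t=O(L/(dv^2))$, we have $dt^2=O(L^2d^{-1/2})=o(L)$. By Proposition~\ref{prop:limits}(ii), $n^*(\theta_v)\sim n_v:=2L/v^2$, uniformly in $v$.

Suppose that policies as in (b) exist. Then eventually $\bar{\mathbb E}_{\theta_v}\tau\le(1+\epsilon)n_v$ for every $v$. Consider the events
\[
\mathcal E_v=\{\text{the policy declares }2\text{ and }n_v/2<\tau\le(1+2\epsilon)n_v\}.
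\]
By Markov's inequality, admissibility and Proposition~\ref{prop:converse},
\[
\bar{\mathbb P}_{\theta_v}(\mathcal E_v)\ge\frac\epsilon{1+2\epsilon}-o(1).
\]
Take $t=\lfloor(1+2\epsilon)n_v\rfloor/d$. By \eqref{eq:Jrho}, $J_t(\theta_v,0)=(1+2\epsilon+o(1))L$. Lemma~\ref{lem:LR} and a change of measure give, uniformly in $v$,
\[
\mathbb P_0(\mathcal E_v)\ge e^{-(1+2\epsilon+o(1))L}.
\]
The events $\mathcal E_v$ are disjoint, because consecutive $n_v$ differ by a factor of $16$. So the policy declares $2$ under the configuration $0$ with probability at least $e^{-(1-2\epsilon+o(1))L}$. This eventually exceeds $\alpha$, contradicting admissibility. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{PBGS} G.~R. Prabhu, S.~Bhashyam, A.~Gopalan, and R.~Sundaresan, ``Sequential multi-hypothesis testing in multi-armed bandit problems: An approach for asymptotic optimality,'' arXiv preprint, July 2020.

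\bibitem{VAS} N.~K. Vaidhiyan, S.~P. Arun, and R.~Sundaresan, ``Neural dissimilarity indices that predict oddball detection in behaviour,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{Chernoff} H.~Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol.~30, 1959.

\bibitem{GK} A.~Garivier and E.~Kaufmann, ``Optimal best arm identification with fixed confidence,'' in \emph{Proc. COLT}, 2016.

\bibitem{DK} R.~Degenne and W.~M. Koolen, ``Pure exploration with multiple correct answers,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{DS} R.~Degenne and G.~Serr\'e, ``The optimal rates of sequential testing and bandit identification,'' arXiv:2612.05673, 2026.

\bibitem{Thuot} V.~Thuot, A.~Carpentier, C.~Giraud, and N.~Verzelen, ``Active clustering with bandit feedback,'' arXiv:2406.11485, 2024.

\bibitem{HM} D.~Huang and S.~Meyn, ``Generalized error exponents for small sample universal hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

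\bibitem{GP} S.~Gupta and E.~Price, ``Sharp constants in uniformity testing via the Huber statistic,'' in \emph{Proc. COLT}, 2022.

\bibitem{Leonard} C.~L\'eonard, ``A survey of the Schr\"odinger problem and some of its connections with optimal transport,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~34, 2014.

\bibitem{CW} W.-N. Chen and I.-H. Wang, ``Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity,'' arXiv:1805.03554, 2018.

\bibitem{LSW} N.~Linial, A.~Samorodnitsky, and A.~Wigderson, ``A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents,'' \emph{Combinatorica}, vol.~20, 2000.

\bibitem{ACSS} N.~Anari, M.~Charikar, K.~Shiragur, and A.~Sidford, ``The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood,'' in \emph{Proc. COLT}, 2021.

\bibitem{Robbins} H.~Robbins, ``Asymptotically subminimax solutions of compound statistical decision problems,'' in \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 1951.

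\bibitem{HNW} Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, 2024.

\bibitem{LH} Y.~Liang and Y.~Han, ``Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions,'' arXiv:2509.12584, 2025.

\bibitem{KS} J.~Kiefer and J.~Sacks, ``Asymptotically optimum sequential inference and design,'' \emph{Ann. Math. Statist.}, vol.~34, 1963.

\bibitem{WRB} L.~Wasserman, A.~Ramdas, and S.~Balakrishnan, ``Universal inference,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~117, 2020.

\bibitem{WY} Y.~Wu and P.~Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, vol.~48, 2020.

\bibitem{Farrell} R.~H. Farrell, ``Asymptotic behavior of expected sample size in certain one sided tests,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.

\bibitem{Sinkhorn} R.~Sinkhorn, ``A relationship between arbitrary positive matrices and doubly stochastic matrices,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.

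\bibitem{Egorychev} G.~P. Egorychev, ``The solution of van der Waerden's problem for permanents,'' \emph{Adv. Math.}, vol.~42, 1981.

\bibitem{Falikman} D.~I. Falikman, ``Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix,'' \emph{Math. Notes}, vol.~29, 1981.

\end{thebibliography}

\end{document}
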